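# A uniform similarity principle for the non-local means filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The similarity principle of Li et al. says that, at a fixed pixel, the non-local mean taken over similar patches converges almost surely to the original grey value. We study this mean at all pixels simultaneously, for a fixed patch size and control parameter, with arbitrary overlaps between patches. We first give a necessary and sufficient condition for almost sure uniform convergence on a class of similar pixels. The noise is independent, integrable and non-degenerate, and is either identically distributed or has a moment of order larger than two. The condition holds for Gaussian and Poisson noises and fails for Laplace noise. For Gaussian noise, we then prove a Poisson law for the number of badly restored pixels, characterize how many similar patches are needed for uniform convergence in probability, and find the exact uniform rate on a class. This rate is slower than the pointwise one by a power of the number of patches.

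## 1 Introduction

Let $u$ be a grey level image on the lattice $\mathbb Z^2$, and let $v=u+\eta$ be its noisy version, where the $\eta(k)$ are independent random variables with mean $0$. In the Gaussian model they have the common law $N(0,\sigma^2)$. The non-local means filter of Buades, Coll and Morel [1] estimates $u(i)$ by a mean of the values $v(j)$, weighted by the resemblance of the patches around $i$ and $j$.

Several justifications of this filter are known. Li et al. [2] call two patches similar if they have the same law. Their similarity principle states that, for Gaussian noise, the weighted mean $v^0(i)$ over $n$ similar patches tends to $u(i)$ almost surely. Hu, Li and Liu [3] improved it by showing that the error is $o(n^{-1/2+\delta})$ for each $\delta>0$. Under a stationarity condition, they also showed that $\sqrt n$ times the error converges in law to a mixture of Gaussian laws. Quadratic risks for smooth or piecewise smooth images are studied in [4–6]. For kernel means in growing dimension see [7, 8], and for related means in self-attention see [9].

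The theorems of [2, 3] concern one pixel, chosen in advance. In a large image, however, the noise makes some patches look unlike all the others, and rare patches are known to be poorly restored (see e.g. [10]). Uniform results for kernel estimators on compact sets, such as [11], do not apply, since these patches leave every compact set.

In this article, we first establish a uniform similarity principle, with a necessary and sufficient condition on the noise (Theorem 1). It separates Gaussian from exponential tails, as does the "crackle" of random point clouds found by Adler, Bobrowski and Weinberger [12]. We next prove, for Gaussian noise, a Poisson law for the number of badly restored pixels (Theorem 2). It yields an exact criterion for uniform convergence in probability (Theorem 3) and limit laws for the largest error (Theorem 4). We then find the almost sure rate for Gaussian noise (Theorem 5). On a class of $n$ similar pixels the largest error is $n^{-1/2+1/\alpha}$ up to logarithms, with an explicit $\alpha>2$. Thus the principle of [2] holds uniformly, while the rate of [3] does not.

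No stationarity is assumed. As in [2, 3], the results concern the mean $v^0$, in which the sets of similar patches are given. From [2] we borrow two devices: freezing the reference patch, and splitting a sum into sums of independent terms.

Section 2 contains the uniform similarity principle, and section 3 the Poisson law. In section 4 we derive the criterion and the rates, and discuss the control parameter. Section 5 concludes.

## 2 The non-local means filter and the uniform similarity principle

### 2.1 The non-local mean over similar patches

Fix an odd integer $d\ge3$. Let $N_i$ be the $d\times d$ window with center $i$, and write $N_i^0=N_i\setminus\{i\}=i+K$. Fix $h>0$ and coefficients $a_k=a_{-k}>0$, $k\in K$. For $x,y\in\mathbb R^K$, set
$$w(x,y)=\exp\Big(-\frac12\sum_{k\in K}\lambda_k(x_k-y_k)^2\Big),\qquad \lambda_k=a_k/h^2 .$$
Pixels $i$ and $j$ are *similar* if $v(N_i)$ and $v(N_j)$ have the same law.

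**Assumption 1** (Similarity assumption). Each pixel $i$ to be restored is given a finite, non-random set $I_i$ of pixels similar to $i$, with $i\in I_i$.

The estimator of [2] is
$$v^0(i)=\frac{\sum_{j\in I_i}w(v(N_i^0),v(N_j^0))\,v(j)}{\sum_{j\in I_i}w(v(N_i^0),v(N_j^0))}.$$
Put $X_j=(\eta(j+k))_{k\in K}$. Similar pixels have the same original patch, so the error is
$$\Delta(i)=v^0(i)-u(i)=\frac{\sum_{j\in I_i}w(X_i,X_j)\,\eta(j)}{\sum_{j\in I_i}w(X_i,X_j)}. \tag{1}$$

We say that $j$ is *near* $i$ if $N_i\cap N_j\ne\emptyset$, and *far* from $i$ otherwise. There are $(2d-1)^2$ pixels near $i$. Distinct pixels in one residue class modulo $d\mathbb Z^2$ are far from each other. The letters $c,C$ denote positive constants which do not depend on the pixels or on the sets $I_i$.

### 2.2 The uniform similarity principle

Let $j_1,j_2,\dots$ be distinct similar pixels and $J_n=\{j_1,\dots,j_n\}$. For $i\in J_n$, let $\Delta_n(i)$ be the error (1) with $I_i=J_n$, and put
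$$e_n=\max_{i\in J_n}|\Delta_n(i)|.$$
Let $(X,\xi)$ have the law of $(X_{j_1},\eta(j_1))$. Define
$$M_q(x)=\mathbb E\,w(x,X)^q,\qquad M=M_1,\qquad \tau_n(x)=\sqrt{1+nM_2(x)} .$$
The function $M$ is continuous, and $0<M_2\le M\le1$.

**Theorem 1** (Uniform similarity principle). *Suppose that $\mathbb P(\xi\neq0)>0$, and that either $\mathbb E|\xi|^q<\infty$ for some $q>2$, or the $\eta(k)$ are identically distributed. Then $e_n\to0$ almost surely if and only if*
$$\mathbb E\,\frac1{M(X)}<\infty . \tag{2}$$
*If (2) fails, then $\limsup e_n\ge\operatorname{ess\,sup}|\xi|$ almost surely.*

The expectation in (2) is the product over $k\in K$ of the integrals
$$\int\frac{F_k(dy)}{m_k(y)},\qquad m_k(y)=\int e^{-\lambda_k(y-z)^2/2}F_k(dz),$$
where $F_k$ is the law of $v(j_1+k)$. It is therefore easy to check.

- For Gaussian noise the integral equals $1+\lambda_k\sigma^2$. So the convergence proved in [2] is uniform, with no further hypothesis.
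- For a Poisson law $(f_l)$ with positive mean, $f_l/m_k(l)\le e^{2\lambda_k}f_l/f_{l-2}=O(l^{-2})$, so (2) holds.
- For Gaussian noise mixed with impulses uniform on $\{0,\dots,255\}$, of probability $p<1$, the function $m_k$ is at least $1-p$ times its Gaussian counterpart. Hence (2) holds. Here the limit $\mathbb Ev(i)$ is $1-p$ times the original grey value, plus $127.5p$.
- For Laplace noise (2) fails, by Lemma 4 below.

Suppose that the $v(k)$ have finitely many different laws, as for an image with 256 grey levels. Then there are finitely many similarity classes. If each is infinite and satisfies the hypotheses of Theorem 1 and (2), the convergence is uniform over the whole image as its domain increases to $\mathbb Z^2$.

For the proof we need four lemmas. The first deals with overlaps.

**Lemma 1.** *Let $j$ be near $i$, and let $Z_{ij}=1+\sum_{k\in N_j\setminus N_i^0}|\eta(k)|$, which is independent of $X_i$. Then*
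$$w(X_i,X_j)(1+|\eta(j)|)\le CZ_{ij}.$$
*If $j\neq i$ and $Z_{ij}\le c|X_i|$, the left side is at most $Ce^{-c|X_i|^2}$.*

*Proof.* The case $j=i$ is clear. Let $z=j-i\ne0$. For $k\in K$, let $m\ge1$ be the first integer with $k+mz\notin K$. Then
$$\eta(i+k)=\eta(i+k+mz)+\sum_{s=0}^{m-1}(X_i-X_j)_{k+sz},$$
and $i+k+mz\in N_j\setminus N_i^0$. Hence $|X_i|\le C(|X_i-X_j|+Z_{ij})$. We also have $1+|\eta(j)|\le|X_i|+Z_{ij}$ and $w(X_i,X_j)\le e^{-c|X_i-X_j|^2}$. Both assertions follow. ∎

**Lemma 2.** *Let $q\ge2$ and $\mathbb E|\xi|^q<\infty$. For $n\le m\le2n$ and $i\in J_m$, put*
$$\Delta^*=\max\{|\Delta_l(i)|:\ n\le l\le m,\ i\in J_l\},\qquad Z_i=\sum_{j\in J_m\text{ near }i}Z_{ij}.$$
*Then $\Delta^*\le(CZ_i+T^*)/D^*$, with random variables $T^*\ge0$ and $D^*\ge1$ such that*
$$\mathbb E[(T^*)^q\mid X_i]\le C\tau_n(X_i)^q,\qquad \mathbb P\big(D^*<c(1+nM(X_i))\mid X_i\big)\le e^{-cnM(X_i)} .$$

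*Proof.* Set
$$T^*=\max_{l\le m}\Big|\sum_{j\in J_l\text{ far from }i}w(X_i,X_j)\eta(j)\Big|,\qquad D^*=1+\sum_{j\in J_n\text{ far from }i}w(X_i,X_j).$$
The bound on $\Delta^*$ follows from Lemma 1 and $w(X_i,X_i)=1$.

Condition on $X_i=x$. Within one residue class, the terms in $T^*$ are independent, identically distributed and centered. Doob's inequality and Rosenthal's inequality [13] give
$$\mathbb E(T^*)^q\le C\big((nM_2)^{q/2}+nM_q\big)\le C\tau_n^q,$$
since $M_q\le M_2$.

If $n\ge2(2d-1)^2$, some residue class contains at least $n/(2d^2)$ far pixels of $J_n$. Their weights are independent and lie in $[0,1]$. Their sum has mean $\mu\ge nM/(2d^2)$, and by Chernoff's bound it is below $\mu/2$ with probability at most $e^{-\mu/8}$. For smaller $n$, use $D^*\ge1$. ∎

The next lemma is a form of the second moment argument of Kochen and Stone [14].

**Lemma 3.** *Let $B_l$ be an event determined by $\eta(N_{j_l})$, with $\sum_l\mathbb P(B_l)=\infty$. If $A_l\subset B_l$ and $\mathbb P(A_l)\ge a\,\mathbb P(B_l)$ for some $a>0$ and all large $l$, then $\mathbb P(A_l\text{ infinitely often})\ge a^2$.*

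*Proof.* Keep only the $j_l$ of one residue class on which the series diverges. The $B_l$ are then independent. For large $l_0$, let $s$ be the sum of their probabilities over $l_0\le l\le l_1$. By the Cauchy–Schwarz inequality, the union of the corresponding $A_l$ has probability at least $a^2s^2/(s+s^2)$. Let $l_1\to\infty$, and then $l_0\to\infty$. ∎

**Lemma 4.** *If the $\eta(k)$ are identically distributed and (2) holds, then $\mathbb Ee^{t|\xi|}<\infty$ for all $t>0$.*

*Proof.* Fix $k\in K$. For $l\in\mathbb Z$, put
$$f_l=\mathbb P(l\le\xi<l+1),\qquad \gamma_l=e^{-\lambda_k(|l|-1)_+^2/2},\qquad \bar f_l=\sum_s\gamma_{l-s}f_s.$$
If $x_k\in[l,l+1)$, then $M(x)\le\bar f_l$. So (2) gives $\sum f_l/\bar f_l<\infty$.

Let $A=\sum\gamma_le^{t|l|}$, and choose $l_0$ with $f_l\le\bar f_l/(2A)$ for $|l|>l_0$. For $g_l=e^{t\min(|l|,R)}$ we have $g_l\le g_se^{t|l-s|}$, so that $\sum g_l\bar f_l\le A\sum g_lf_l$. Therefore
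$$\sum g_lf_l\le e^{tl_0}+\tfrac12\sum g_lf_l .$$
Thus $\sum g_lf_l\le2e^{tl_0}$, and we let $R\to\infty$. ∎

*Proof of Theorem 1.* Assume (2). By Lemma 4, in both cases $\mathbb E|\xi|^q<\infty$ for some $q>2$. Let $Z$ be a copy of $1+\sum_{k\in N_{j_1}}|\eta(k)|$, independent of $X$. Each $Z_{ij}$ is stochastically smaller than $Z$ and independent of $X_i$.

Fix $\varepsilon>0$. Lemma 2, the bound $\tau_n^2\le1+nM$ and a union bound over $i\in J_{2n}$ give
$$\mathbb P\Big(\max_{n\le l\le2n}e_l>\varepsilon\Big)\le C_\varepsilon\,\mathbb E\Big[n\mathbf 1_{\{n\le C_\varepsilon Z/M(X)\}}+\frac n{(1+nM(X))^{q/2}}\Big].$$
Since $q>2$, the sum of the bracket over $n=1,2,4,\dots$ is at most $C_\varepsilon Z/M(X)$, which is integrable. The Borel–Cantelli lemma gives $e_n\to0$ almost surely.

Now assume that (2) fails. Take $0<t<\operatorname{ess\,sup}|\xi|$ and a small $\delta>0$, and put
$$B_l=\{lM(X_{j_l})\le\delta^2,\ |\eta(j_l)|>t\}.$$
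The two conditions are independent, so $\sum\mathbb P(B_l)=\infty$. Let
$$R_l=\sum_{j\in J_{l-1}}w(X_{j_l},X_j)(1+|\eta(j)|).$$
Given $B_l$, the far terms of $R_l$ have total mean at most $C\delta^2$. On $B_l$ we have $|X_{j_l}|\to\infty$ uniformly, because $M$ is positive and continuous. The variables $Z_{j_lj}$ have bounded means given $B_l$. So the near terms tend to $0$ in conditional probability, by Lemma 1.

Hence $\mathbb P(R_l\le2\delta\mid B_l)\ge1-C\delta$ for large $l$. On $B_l\cap\{R_l\le2\delta\}$, formula (1) gives
$$e_l\ge\frac{t-2\delta}{1+2\delta}.$$
By Lemma 3, this happens infinitely often with probability at least $(1-C\delta)^2$. Let $\delta\to0$, and then let $t$ increase to $\operatorname{ess\,sup}|\xi|$. ∎

## 3 The badly restored pixels under Gaussian noise

From now on the noise is Gaussian. Dividing $v$ and $h$ by $\sigma$, we take $\sigma=1$. Errors are thus measured in units of $\sigma$, and $\lambda_k=a_k\sigma^2/h^2$ in the original units.

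### 3.1 A Poisson law

A *configuration* consists of an image, a finite nonempty set $I$ of pixels to be restored, and sets $I_i$, $i\in I$, satisfying Assumption 1. We do not require $I_i\subset I$. For example, $I_i$ may be the set of similar pixels in a search window around $i$. Put $n_i=|I_i|$. Limits are taken along an arbitrary sequence of configurations, whose index is omitted.

Let $G$ be a standard normal variable independent of the noise, and define
$$s_n(x)=\frac{\tau_n(x)}{1+nM(x)},\qquad \pi(n,\varepsilon)=\mathbb P\big(|G|\,s_n(X)>\varepsilon\big).$$

**Theorem 2** (Poisson law). *Let the thresholds $\varepsilon>0$ be bounded and satisfy $\varepsilon^2\min_{i\in I}n_i\to\infty$. Let $W$ be the number of $i\in I$ with $|\Delta(i)|>\varepsilon$. Suppose that*
$$\sum_{i\in I}\pi(n_i,\varepsilon)\to\theta\in[0,\infty].$$
*If $\theta<\infty$, then $W$ converges in law to the Poisson law with mean $\theta$. In all cases $\mathbb P(W=0)\to e^{-\theta}$.*

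The limit depends on the sets $I_i$ only through their sizes, although the patches may overlap and different pixels may use the same data.

### 3.2 Tail estimates

Put $\kappa_k=1+1/\lambda_k$ and $\alpha_k=\kappa_k(\kappa_k+1)$. Their smallest values are, in the original units,
$$\kappa=1+\frac{h^2}{\sigma^2\max_ka_k}>1,\qquad \alpha=\kappa(\kappa+1)>2\kappa. \tag{3}$$
Let $K_*$ be the set of $k$ where $a_k$ is maximal, and $r=|K_*|$. By symmetry $r\ge2$. Write
$$\psi(t)=t^{-1}(1+\log t)^{r/2-1},\qquad t\ge1 .$$

A Gaussian integration gives
$$M_q(x)=c_q\exp\Big(-\frac12\sum_k\frac{q\lambda_k}{1+q\lambda_k}x_k^2\Big),\qquad c_q=\prod_k(1+q\lambda_k)^{-1/2}.$$
Hence $M_2\le CM^{1+\gamma}$ and $M_3\le CM_2^{1+\gamma}$ for some $\gamma\in(0,1/2]$. Consequently, uniformly in $x$,
$$\frac{nM_2}{(1+nM)^2}\le Cn^{-\gamma},\qquad \frac{nM_3}{\tau_n^3}\le Cn^{-\gamma}. \tag{4}$$

Introduce
$$U=\frac1M=\frac1{c_1}\exp\sum_k\frac{x_k^2}{2\kappa_k},\qquad V=\frac{\sqrt{M_2}}M=\frac{\sqrt{c_2}}{c_1}\exp\sum_k\frac{x_k^2}{2\alpha_k}.$$
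Inside a probability, these functions and $s_n$ are evaluated at $X$ unless stated otherwise. We have $V^\alpha\le CU^\kappa$ and
$$s_n=\frac{\sqrt{U^2/n^2+V^2/n}}{1+U/n},\qquad s_n^2\le\frac1{1+nM}. \tag{5}$$
In particular,
$$\tfrac12\min\{1,\max(U/n,V/\sqrt n)\}\le s_n\le U/n+V/\sqrt n. \tag{6}$$

We use a classical estimate [15]. Let $G_k$ be finitely many independent standard normal variables, and let $g_k\in[0,1]$, with exactly $m\ge1$ of them equal to $1$. As $t\to\infty$,
$$\mathbb P\big(e^{\sum g_kG_k^2/2}>t\big)\sim\frac{(\log t)^{m/2-1}}{\Gamma(m/2)\,t}\prod_{g_k<1}(1-g_k)^{-1/2}. \tag{7}$$
It follows from the tail of $\chi^2_m$ by conditioning on the remaining factor, which has a moment of order larger than $1$. Thus
$$\mathbb P(U^\kappa>t)\sim C_U\psi(t),\qquad \mathbb P(V^\alpha>t)\sim C_V\psi(t), \tag{8}$$
where
$$C_U=\frac{c_1^{-\kappa}}{\Gamma(r/2)}\prod_{k\notin K_*}\Big(1-\frac\kappa{\kappa_k}\Big)^{-1/2},\qquad C_V=\frac{(\sqrt{c_2}/c_1)^{\alpha}}{\Gamma(r/2)}\prod_{k\notin K_*}\Big(1-\frac\alpha{\alpha_k}\Big)^{-1/2}.$$

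**Lemma 5.** *Let $Q=Q(n,\varepsilon)=\mathbb P(U>n\varepsilon)+\mathbb P(V>\sqrt n\,\varepsilon)$. Let $Y$ be $|\Delta(i)|$ with $n_i=n$, or $\Delta^*$ of Lemma 2, or $|G|s_n(X_i)$. For all $n\geq1$, $\varepsilon>0$ and $L\ge1$,*
$$\mathbb P(s_n>\varepsilon/L)\le CL^\alpha Q,\qquad \mathbb P\big(Y>\varepsilon,\ s_n(X_i)\le\varepsilon/L\big)\le CQ/L. \tag{9}$$
*In particular $\mathbb P(Y>\varepsilon)\le CQ$. For bounded $\varepsilon$, we also have $\pi(n,\varepsilon)\ge cQ$.*

*Proof.* By (8), both tails there are comparable to $\psi(\max(t,1))$ for all $t>0$. Since $t\psi(t)$ is nondecreasing, (6) gives the first bound.

By Lemma 2, the variables $(CZ_i+T^*)/\tau_n$ and $(1+nM)/D^*$ have bounded moments of every order given $X_i$. Therefore
$$\mathbb E\big[(Y/s_n(X_i))^q\mid X_i\big]\le C_q\qquad\text{for every }q\geq 1. \tag{10}$$
Take $q=\alpha+1$. For $m\ge0$, the event $\{Y>\varepsilon,\ 2^{-m-1}\varepsilon/L<s_n(X_i)\le2^{-m}\varepsilon/L\}$ has probability at most $C(2^mL)^{\alpha}Q\,(2^mL)^{-\alpha-1}$. Summing over $m$ gives the second bound.

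Finally, (6) shows that $s_n\ge\frac12\min(1,\varepsilon)$ with probability at least $Q/2$. This gives the last assertion. ∎

### 3.3 Normal approximation at atypical patches

**Lemma 6.** *For each $\delta>0$, as $n_i\to\infty$ and $|x|\to\infty$, uniformly in $I_i$,*
$$\mathbb P\Big(\max_{j\in I_i\setminus\{i\}}w(X_i,X_j)(1+|\eta(j)|)>\delta\,\tau_{n_i}(X_i)\ \Big|\ X_i=x\Big)\to0 .$$

*Proof.* For near pixels, use Lemma 1 and $\tau_{n_i}\ge1$. By Markov's inequality, the far pixels contribute at most $Cn_iM_3/(\delta\tau_{n_i})^3$, which tends to $0$ by (4). ∎

For a pixel $j$ and $x\in\mathbb R^K$, let $\mu_{j,x}$ be the function on $\mathbb Z^2$ equal to $2\lambda_kx_k/(1+2\lambda_k)$ at $j+k$, $k\in K$, and to $0$ elsewhere. Put
$$\rho(x,y)=\min_{j\text{ near }0}\|\mu_{0,x}-\mu_{j,y}\|_\infty .$$

**Lemma 7.** *Fix $m\ge1$. Let $i_1,\dots,i_m$ be pairwise far pixels, and let $x_1,\dots,x_m\in\mathbb R^K$. Write $n_a=n_{i_a}$ and $\tau_a=\tau_{n_a}(x_a)$. Suppose that $n_a\to\infty$, $|x_a|\to\infty$, and $\rho(x_a,x_b)\to\infty$ for $a\ne b$. Let $I'_a$ consist of the pixels of $I_{i_a}$ far from all of $i_1,\dots,i_m$, and set*
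$$T_a=\eta(i_a)+\sum_{j\in I_a'}w(x_a,X_j)\eta(j),\qquad D_a=1+\sum_{j\in I'_a}w(x_a,X_j).$$
*Then $D_a/(1+n_aM(x_a))\to1$ in probability, and $(T_a/\tau_a)_{a\le m}$ converges in law to a standard normal vector.*

*Proof.* We have $|I_a'|=n_a-O(1)$ and $\operatorname{Var}D_a\le Cn_aM_2(x_a)$. So the first assertion follows from (4).

To bound the covariances, put $f_{j,x}=w(x,X_j)|\eta(j)|/\sqrt{M_2(x)}$. Under the probability measure $f_{j,x}^2\,d\mathbb P$, each $\eta(k)$ has mean $\mu_{j,x}(k)$ and variance at most $3$. Suppose that $z=\|\mu_{j,x}-\mu_{l,y}\|_\infty>0$ is attained at $k$, and let $A=\{|\eta(k)-\mu_{j,x}(k)|<z/2\}$. The inequalities of Cauchy–Schwarz and Chebyshev give
$$\mathbb E f_{j,x}f_{l,y}\le(\mathbb Ef_{j,x}^2\mathbf 1_{A^c})^{1/2}+(\mathbb Ef_{l,y}^2\mathbf 1_A)^{1/2}\le7/z. \tag{11}$$
If $x=y$ and $j\ne l$, then $z\ge\|\mu_{j,x}\|_\infty/d\ge c|x|$. Indeed, from a point where $|\mu_{j,x}|$ is maximal, at most $d$ steps equal to $l-j$ lead out of its support.

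Fix real numbers $t_a$, and put
$$\zeta_j=\eta(j)\sum_a\frac{t_a}{\tau_a}\,w(x_a,X_j)\mathbf 1_{\{j\in I_a'\}}.$$
Expand $\operatorname{Var}\sum\zeta_j$ as a sum over $(a,j)$ and $(b,l)$. Terms with $j$ far from $l$ vanish. For given $a,b$, at most $C\sqrt{n_an_b}$ terms remain. By (11), those with $(a,j)\ne(b,l)$ are uniformly $o\big(\sqrt{M_2(x_a)M_2(x_b)}/(\tau_a\tau_b)\big)$. Together with (4), this gives
$$\operatorname{Var}\sum_j\zeta_j=\sum_at_a^2(1-\tau_a^{-2})+o(1),\qquad \sum_j\mathbb E|\zeta_j|^3\to0 .$$

We now use a theorem of Chen and Shao [16, Theorem 2.6]. For a centered $\ell$-dependent field in $\mathbb Z^2$ whose sum has variance $1$, the Kolmogorov distance of the sum to $N(0,1)$ is at most $75(10\ell+1)^4$ times the sum of the third absolute moments. The field $(\zeta_j)$ is $(d-1)$-dependent. So, along any subsequence where its variance converges, $\sum\zeta_j$ is asymptotically normal with that variance. (A zero limit is covered by Chebyshev's inequality.)

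The Gaussian variable $\sum t_a\eta(i_a)/\tau_a$ is independent of $(\zeta_j)$ and has variance $\sum t_a^2\tau_a^{-2}$. Hence $\sum t_aT_a/\tau_a$ converges in law to $N(0,\sum t_a^2)$. The Cramér–Wold theorem completes the proof. ∎

With $m=1$, Lemmas 6 and 7 show that, given $X_i=x$,
$$\Delta(i)/s_{n_i}(x)\to N(0,1)\quad\text{in law, as }n_i\to\infty\text{ and }|x|\to\infty. \tag{12}$$

### 3.4 Proof of the Poisson law

If $\theta=0$, Lemma 5 and a union bound suffice. Suppose $0<\theta<\infty$, and write $Q_i=Q(n_i,\varepsilon)$. Then $\max Q_i\to0$, and $\sum Q_i$ is bounded by Lemma 5.

*Step 1: truncation.* Fix a large $L$, and put
$$A_i=\{|\Delta(i)|>\varepsilon\},\qquad B_i=\{s_{n_i}(X_i)>\varepsilon/L\},\qquad W_L=\sum_{i\in I}\mathbf 1_{A_i\cap B_i}.$$
Let $\pi_i^L=\mathbb P(|G|s_{n_i}(X_i)>\varepsilon,\ B_i)$. By (9),
$$\mathbb P(W\ne W_L)\le C/L,\qquad 0\le\sum_i\big(\pi(n_i,\varepsilon)-\pi_i^L\big)\le C/L,$$
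with $C$ independent of $L$. So it suffices to show that $W_L$ is asymptotically Poisson with mean $\theta_L$, along any subsequence where $\sum\pi_i^L\to\theta_L>0$. Constants may now depend on $L$.

By (9), $\mathbb P(B_i)\le CQ_i$. The variable $H=\sum\mathbf 1_{B_i}$ is a sum of $d^2$ sums of independent indicators, with bounded means. Hence each moment of $H$ is bounded.

*Step 2: an exceptional event.* Let $t_i=\min\{(n_i\varepsilon)^\kappa,(\sqrt{n_i}\,\varepsilon)^\alpha\}$. Then $\min t_i\to\infty$, and $Q_i\ge c\psi(t_i)\ge c/t_i$ by (8). From (6) and $V^\alpha\le CU^\kappa$,
$$B_i\subset\{U(X_i)^\kappa>ct_i\}. \tag{13}$$
We bound three kinds of events.

(a) Let $i\ne j$ be near pixels of $I$. The variable $(U(X_i)U(X_j))^{\kappa/2}$ is a constant times $e^{\sum g_k\eta(k)^2/2}$, with $0\le g_k\le1$. The value $1$ occurs only on $(i+K_*)\cap(j+K_*)$, which has at most $r-1$ points. Increasing some $g_k$ if necessary, we apply (7) with $m=r-1$. By (13),
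$$\mathbb P(B_i\cap B_j)=o\big(\psi(\min(t_i,t_j))\big)=o(Q_i+Q_j).$$

(b) Let $X_i^*$ be the restriction of $X_i$ to $K_*$. For fixed $z$, the variable $U(X_i)^\kappa\mathbf 1_{\{|X_i^*|\le z\}}$ is integrable. So (13) gives $\mathbb P(B_i,\ |X_i^*|\le z)=o(1/t_i)=o(Q_i)$.

(c) By (13), $|X_i|\to\infty$ uniformly on $B_i$. So, for fixed $\delta$, the intersection of $B_i$ with the event of Lemma 6 has probability $o(Q_i)$.

These bounds are uniform in $i,j$. Let $z\to\infty$ and $\delta\to0$ slowly enough, and let $F$ be the union of all the events in (a), (b) and (c). Then $\mathbb P(F)\to0$. By the Cauchy–Schwarz inequality,
$$\mathbb E[H^m\mathbf 1_F]\to0\qquad\text{for each }m. \tag{14}$$

*Step 3: factorial moments.* The $m$th factorial moment of $W_L$ is the sum of $\mathbb P\big(\bigcap_a(A_{i_a}\cap B_{i_a})\big)$ over $m$-tuples of distinct pixels of $I$. By (a) and (14), tuples containing a near pair contribute $o(1)$. Write $\sum'$ for the sum over the other tuples. Since $\max\mathbb P(B_i)\to0$,
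$$\Lambda=\sum{}'\prod_a\mathbb P(B_{i_a})=\Big(\sum_i\mathbb P(B_i)\Big)^m+o(1).$$
This is bounded above, and bounded away from $0$ because $\mathbb P(B_i)\ge\pi_i^L$.

Define a probability $\mathbb P^*$ as follows. Choose a tuple of pairwise far pixels with probability $\prod_a\mathbb P(B_{i_a})/\Lambda$, and condition the noise on $\bigcap_aB_{i_a}$. By (14),
$$\mathbb P^*(F)\le\mathbb E[H^m\mathbf 1_F]/\Lambda\to0.$$
In particular $|X_{i_a}^*|\to\infty$ in $\mathbb P^*$-probability.

Given the tuple, the $X_{i_a}$ are independent. The event $B_i$ depends on $X_i^*$ only through its norm, so the direction of $X_{i_a}^*$ is uniform and independent of its norm. For fixed $y$ and $a\neq b$, the inequality $\rho(X_{i_a},X_{i_b})\le y$ confines $X^*_{i_a}$ to $(2d-1)^2$ balls of radius $Cy$, determined by $X_{i_b}$. As $r\ge2$, such balls cover a vanishing proportion of a sphere whose radius tends to infinity. Hence $\rho(X_{i_a},X_{i_b})\to\infty$ in $\mathbb P^*$-probability.

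Given the tuple and the values $X_{i_a}=x_a$, the rest of the noise keeps its law. Outside $F$, by (c), the numerator and denominator of $\Delta(i_a)$ differ from $T_a$ and $D_a$ by at most $C\delta\tau_a$. Also $\tau_a\le1+n_aM(x_a)$. By Lemma 7, the conditional law of $(\Delta(i_a)/s_{n_a}(x_a))_{a\le m}$ therefore tends to the standard normal law, in $\mathbb P^*$-probability. The limit is continuous, so the distribution functions converge uniformly. Averaging and multiplying by $\Lambda$, we get
$$\sum{}'\,\mathbb P\Big(\bigcap_a(A_{i_a}\cap B_{i_a})\Big)=\sum{}'\prod_a\pi^L_{i_a}+o(1)=\theta_L^m+o(1).$$
The method of moments gives the Poisson limit.

Finally let $\theta=\infty$. Since $\max\pi(n_i,\varepsilon)\to0$, we can choose subsets of $I$ on which the sum tends to any given $\theta'\in(0,\infty)$. Keeping the same sets $I_i$, we obtain $\limsup\mathbb P(W=0)\le e^{-\theta'}$. Let $\theta'\to\infty$. ∎

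## 4 The largest error under Gaussian noise

For a configuration, write $\|\Delta\|_\infty=\max_{i\in I}|\Delta(i)|$.

### 4.1 The number of similar patches needed

The following sum measures the lack of similarity in a configuration:
$$S=\sum_{i\in I}\psi(n_i^\kappa)=\sum_{i\in I}\frac{(1+\kappa\log n_i)^{r/2-1}}{n_i^{\kappa}} .$$

**Theorem 3.** *Along any sequence of configurations, $\|\Delta\|_\infty\to0$ in probability if and only if $S\to0$. Moreover, if $\min n_i\to\infty$ and $S\to S_\infty\in[0,\infty]$, then for each fixed $\varepsilon>0$,*
$$\mathbb P(\|\Delta\|_\infty\le\varepsilon)\to\exp\Big(-C_U\,S_\infty\,\mathbb E\big(|G|/\varepsilon-1\big)_+^\kappa\Big). \tag{15}$$

*Proof.* Fix $y\in(0,1)$. If $nM<1/y-1$, then $s_n>y$. Conversely, if $s_n>y$, then $nM\le y^{-2}$ by (5). Then $nM_2=O(n^{-\gamma})$ by (4), so $nM<1/y-1+o(1)$. Thus (8) gives
$$\mathbb P(s_n>y)\sim C_U(1/y-1)^\kappa\,\psi(n^\kappa).$$
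For $y\ge1$ this probability is $0$. Put $y=\varepsilon/|G|$ and integrate over $G$. Dominated convergence applies by (9), since $\alpha>2\kappa$ implies $Q(n,\varepsilon)=O(\psi(n^\kappa))$. We obtain
$$\pi(n,\varepsilon)\sim C_U\,\mathbb E(|G|/\varepsilon-1)_+^\kappa\ \psi(n^\kappa),$$
and Theorem 2 yields (15).

If $S\to0$, then $\min n_i\to\infty$, and (15) gives the convergence. Conversely, suppose that $\|\Delta\|_\infty\to0$ in probability. If $\eta(j)\ge1$ for all $j\in I_i$, then $\Delta(i)\ge1$. So $\mathbb P(\Delta(i)\ge1)\ge\mathbb P(G\ge1)^{n_i}$, which forces $\min n_i\to\infty$. By (15), every subsequential limit of $S$ is then $0$. ∎

### 4.2 Rates of convergence

**Theorem 4** (Fréchet laws). *Suppose that $|I|\to\infty$ and that $\log n_i/\log|I|\to\nu\in(0,\infty)$, uniformly in $i\in I$. Let $y>0$.*

*(i) If $\nu>2/(\kappa+1)$, then $\mathbb P(\|\Delta\|_\infty\le yb)\to e^{-y^{-\alpha}}$, where*
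$$b^\alpha=C_V\,\mathbb E|G|^\alpha\,(\log|I|)^{r/2-1}\sum_{i\in I}n_i^{-\alpha/2}.$$

*(ii) If $1/\kappa<\nu<2/(\kappa+1)$, then $\mathbb P(\|\Delta\|_\infty\le yb)\to e^{-y^{-\kappa}}$, where*
$$b^\kappa=C_U\,\mathbb E|G|^\kappa\,(\log|I|)^{r/2-1}\sum_{i\in I}n_i^{-\kappa}.$$

*(iii) If $\nu<1/\kappa$, then $\|\Delta\|_\infty\to\infty$ in probability.*

*Proof.* In (iii), $S\to\infty$ and (15) applies. In the other cases put $\varepsilon=yb$, and let $n=n_i$ for an arbitrary pixel of each configuration. The estimates below are therefore uniform in $i$.

In (i), $\varepsilon=|I|^{1/\alpha-\nu/2+o(1)}\to0$, and
$$(\sqrt n\,\varepsilon)^\alpha=|I|^{1+o(1)},\qquad (n\varepsilon)^\kappa=|I|^{1/(\kappa+1)+\kappa\nu/2+o(1)}.$$
The last exponent has a limit larger than $1$. By (8), $\mathbb P(U>\delta n\varepsilon)=o(\mathbb P(V>\sqrt n\,\varepsilon))$ for each $\delta>0$. When $U\le\delta n\varepsilon$, (5) gives
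$$\frac{V/\sqrt n}{1+\delta\varepsilon}\le s_n\le\frac V{\sqrt n}+\delta\varepsilon .$$
Using (8) and letting $\delta\to0$, we get $\mathbb P(s_n>z\varepsilon)\sim z^{-\alpha}\mathbb P(V>\sqrt n\,\varepsilon)$ for each $z>0$. By (9) and dominated convergence,
$$\pi(n,\varepsilon)\sim C_V\,\mathbb E|G|^\alpha\,(\sqrt n\,\varepsilon)^{-\alpha}(\log|I|)^{r/2-1}.$$
Hence $\sum\pi(n_i,\varepsilon)\to y^{-\alpha}$, and Theorem 2 applies.

In (ii), $\varepsilon=|I|^{1/\kappa-\nu+o(1)}\to0$, and
$$(n\varepsilon)^\kappa=|I|^{1+o(1)},\qquad(\sqrt n\,\varepsilon)^\alpha=|I|^{\kappa+1-\alpha\nu/2+o(1)}.$$
Again the last exponent has a limit larger than $1$. So $\mathbb P(V>\delta\sqrt n\,\varepsilon)=o(\mathbb P(U>n\varepsilon))$. When $V\le\delta\sqrt n\,\varepsilon$, we have $U/(n+U)\le s_n\le U/n+\delta\varepsilon$. Since $\varepsilon\to0$, the same argument gives
$$\pi(n,\varepsilon)\sim C_U\,\mathbb E|G|^\kappa\,(n\varepsilon)^{-\kappa}(\log|I|)^{r/2-1}.$$
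The sum tends to $y^{-\kappa}$, and Theorem 2 applies again. ∎

In the setting of Theorem 1 we have $I=I_i=J_n$ and $\nu=1$. By (i), $e_n$ has exact order $n^{-1/2+1/\alpha}(\log n)^{(r-2)/(2\alpha)}$ in probability. The almost sure rate carries a different logarithm.

**Theorem 5** (Almost sure rate). *For Gaussian noise and any sequence of distinct similar pixels, almost surely,*
$$\limsup_{n\to\infty}\frac{n^{1/2-1/\alpha}\,e_n}{(\log n)^\beta}=\begin{cases}0,&\beta>r/(2\alpha),\\ \infty,&\beta\le r/(2\alpha).\end{cases}$$
*At each fixed pixel $i$ of the sequence, $\Delta_n(i)=o\big(n^{-1/2}(\log n)^\delta\big)$ almost surely for every $\delta>0$.*

*Proof.* Put $b_n=n^{1/\alpha-1/2}(\log n)^\beta$, and fix $\delta>0$. By Lemma 5 applied to $\Delta^*$, and by (8),
$$\mathbb P\Big(\max_{n\le l\le2n}e_l>\delta b_n\Big)\le CnQ(n,\delta b_n)\le C_\delta(\log n)^{r/2-1-\alpha\beta}+n^{-\frac{\kappa(\kappa-1)}{2(\kappa+1)}+o(1)}.$$
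If $\beta>r/(2\alpha)$, this is summable over $n=2,4,8,\dots$. The Borel–Cantelli lemma gives the first case.

For the second case it suffices to take $\beta=r/(2\alpha)$. Fix $L\ge1$, and let $B_l=\{s_l(X_{j_l})>L^2b_l\}$. Since $b_l\to0$, (6) and (8) give, for large $l$,
$$\mathbb P(B_l)\ge\mathbb P(V>2L^2\sqrt l\,b_l)\ge\frac{c_L}{l\log l}.$$
On $B_l$ we have $U(X_{j_l})\ge lb_l^2\to\infty$, by (5). Hence (12) gives
$$\liminf_{l\to\infty}\mathbb P\big(|\Delta_l(j_l)|>Lb_l\mid B_l\big)\ge\mathbb P(|G|>1/L).$$
By Lemma 3, $\mathbb P(\limsup e_l/b_l\ge L)\ge\mathbb P(|G|>1/L)^2$. Let $L\to\infty$.

For a fixed pixel, (10) gives $\mathbb P\big(\Delta^*>(\log n)^{\delta/2}s_n(X_i)\big)\le C_q(\log n)^{-q\delta/2}$, with $m=2n$ in Lemma 2. This is summable over $n=2,4,8,\dots$ when $q>2/\delta$. Since $s_n(X_i)^2\le U(X_i)/n$, the last assertion follows. ∎

### 4.3 Selection of the control parameter

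Suppose that each pixel has $|I|^{\nu+o(1)}$ similar patches, uniformly, with $0<\nu\le1$. By (3) and Theorem 3, the restoration is uniformly consistent in probability if
$$h^2>\Big(\frac1\nu-1\Big)\sigma^2\max_{k\in K}a_k .$$
If the reverse strict inequality holds, the largest error tends to infinity in probability, although the error at each single pixel tends to $0$.

For a constant image and a $D\times D$ search window, every patch is similar. Then $v^0$ is the ordinary non-local means filter with the center left out of the patch distance. It is uniformly consistent in probability exactly when
$$|I|\,D^{-2\kappa}(1+\log D)^{r/2-1}\to0 .$$

## 5 Conclusions

We have extended the similarity principle from one pixel to all pixels at once. Under the hypotheses of Theorem 1, uniform almost sure convergence is equivalent to the integrability of $1/M(X)$. For Gaussian noise, uniform convergence in probability is equivalent to $S\to0$, and the uniform rate on a class of $n$ similar pixels loses the factor $n^{1/\alpha}$, up to the logarithms determined above.

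These results keep $d$ and $h$ fixed and give each pixel its natural weight $1$ in its own mean. They do not cover the bias caused by dissimilar patches, which limits how large $h$ can be taken in practice.
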